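# A Baillon–Haddad Theorem for Accretive Gradients and Inertial Viscosity Splitting in $L^q$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when forward–backward splitting for convex minimization converges in an $L^q$ norm. Let $1<p<\infty$, $p\ne2$, and let a convex function on $L^2$ have a $K$-Lipschitz gradient that is accretive for the $L^p$ norm. We prove that, for every $q$ strictly between $p$ and its conjugate $p'$, gradient steps of size at most $c(p)\theta/K$ are nonexpansive in $L^q$. Here $\theta$ is the normalized distance from $1/q$ to $\{1/p,1/p'\}$, and the linear order in $\theta$ is sharp. The proof rests on an interpolation theorem for step sizes, in which only accretivity is required at one endpoint. Under the usual solvability and parameter assumptions, inertial viscosity splitting then converges strongly in $L^q$. At $q=p$ this fails: for a suitable convex quadratic, the iteration has unbounded orbits for every constant step size.

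**Keywords:** accretive operators; Baillon–Haddad theorem; viscosity splitting method; complex interpolation; convex minimization

**MSC:** 47H06; 47H09; 46B70; 90C25

## 1. Introduction

All Lebesgue spaces $L^p=L^p(\mu)$ below are real, $\mu$ is $\sigma$-finite, and all exponents lie in $(1,\infty)$. We write

$$p'=\frac{p}{p-1},\qquad \langle x,y\rangle=\int xy\,d\mu,\qquad J_px=|x|^{p-2}x .$$

The normalized duality mapping of a smooth Banach space $E$ is denoted by $j$. Given $A:E\to E$ and an m-accretive operator $B$, we seek a point of $\Omega=(A+B)^{-1}(0)$.

In 2012, López et al. [1] analyzed forward–backward methods for this problem with $A$ inverse strongly accretive. In 2019, Pan and Wang [2] considered the scheme

$$\begin{cases} w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=\delta_nw_n+(1-\delta_n)(I+r_nB)^{-1}(w_n-r_nAw_n),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n.\end{cases}\tag{1}$$

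Here $f$ is a contraction with coefficient $\rho<1$, $\alpha_n,\delta_n\in[0,1)$, $\beta_n\in(0,1)$ and $r_n>0$. Apart from a restriction on the steps, their parameter conditions are

$$\sum_n\alpha_n\|x_n-x_{n-1}\|<\infty,\qquad \beta_n\to0,\qquad \sum_n\beta_n=\infty,\qquad \limsup_n\delta_n<1.\tag{2}$$

Their numerical example takes place in $\ell_3$, but their application to convex minimization is confined to Hilbert spaces. That application needs the theorem of Baillon and Haddad [3]: if $\varphi$ is convex on a Hilbert space and $\nabla\varphi$ is $K$-Lipschitz, then $\nabla\varphi$ is $1/K$-inverse strongly monotone. Equivalently, $I-r\nabla\varphi$ is nonexpansive for $0\le r\le2/K$. This suggests the following question.

*If the Lipschitz gradient of a convex function is accretive in $\ell_3$, or in another Lebesgue space, is it inverse strongly accretive there, and does (1) converge in that norm?*

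The usual Banach space versions of the Baillon–Haddad theorem (see [3,4]) treat the derivative as a map from $E$ to $E^*$, so they do not control $I-r\nabla\varphi$ on $E$. The closest result we know is due to Davydov, Jafarpour, Proskurnikov and Bullo [5, Lemma 19]. In finite-dimensional weighted $\ell_1$ and $\ell_\infty$ spaces, they show that small forward steps of any Lipschitz accretive map are nonexpansive. For a general norm, with Lipschitz constant $L$ and strong accretivity constant $m\ge0$, their estimate is

$$\operatorname{Lip}(I-rA)\le e^{-rm}+e^{rL}-1-rL .$$

This exceeds $1$ when $m=0$, and otherwise gives a contraction gap of order $(m/L)^2$. The Riesz–Thorin theorem does not directly answer the question either, since the forward step may be expansive in $L^p$ for every $r>0$.

We show that the answer depends on whether the exponent lies inside the range of accretivity. Accretivity of the gradient in $L^p$ gives nonexpansive steps, inverse strong accretivity of order $\max\{2,q\}$, and convergence of (1) under (2), for all $q$ strictly between $p$ and $p'$ (Theorems 1–3). No strong convexity or diagonal dominance is needed, and the constants do not depend on the dimension. Each of these conclusions can fail at $q=p$ (Theorem 4 and Example 1).

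## 2. Preliminaries

Let $\mathcal S$ be the space of integrable simple functions. A map $A:L^s\to L^s$ is called *$p$-accretive* if

$$\langle Ax-Ay,J_p(x-y)\rangle\ge0\qquad(x,y\in\mathcal S).$$

For continuous $A$ and $s=p$, this is ordinary accretivity.

For complex scalars we put $J_pa=|a|^{p-2}\bar a$, and we keep the pairing bilinear. The gap in Young's inequality is

$$Y_p(a,b)=\frac{|a|^p}{p}+\frac{|b|^{p'}}{p'}-\operatorname{Re}(ab)\ge0 .$$

The integral $\int_0^{2\pi}\|\operatorname{Re}(e^{it}x)\|_p^p\,dt$ is a constant multiple of $\|x\|_p^p$. Hence a real operator has the same norm on real and complex $L^p$. For the same reason, a real $p$-accretive matrix $S$ satisfies $\|x\|_p\le\|x+tSx\|_p$ for complex $x$ and $t>0$, and therefore $\operatorname{Re}\langle Sx,J_px\rangle\ge0$.

The first five lemmas are known.

**Lemma 1** ([6,7]). *Let $T$ be a nonexpansive self-map of a uniformly smooth space, with a fixed point. There is a unique sunny nonexpansive retraction $Q$ onto $\operatorname{Fix}T$. If $\{v_k\}$ is bounded and $v_k-Tv_k\to0$, then $\limsup_k\langle u-Qu,j(v_k-Qu)\rangle\le0$ for every $u$.*

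**Lemma 2** ([1]). *Let $A:E\to E$ be accretive, let $B$ be m-accretive, and put $T_r=(I+rB)^{-1}(I-rA)$. Then $\operatorname{Fix}T_r=\Omega$, and $\|x-T_sx\|\le2\|x-T_rx\|$ for $0<s\le r$.*

**Lemma 3** ([8,9]). *Let $s_n\ge0$, $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Each of the following implies $s_n\to0$.*

*(a) $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\tau_n+d_n$, where $\limsup\tau_n\le0$ and $\sum|d_n|<\infty$.*

*(b) $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\tau_n$ and $s_{n+1}\le s_n-\eta_n+d_n$, where $\eta_n\ge0$, $d_n\to0$, and $\limsup_k\tau_{n_k}\le0$ whenever $\eta_{n_k}\to0$.*

In Lemmas 4 and 7 we fix $p_0\ne p_1$ and $0<\theta<1$, and set

$$\sigma_k=\frac1{p_k},\qquad \Gamma_k=\{\operatorname{Re}z=\sigma_k\}\quad(k=0,1),\qquad \sigma=\frac1q=(1-\theta)\sigma_0+\theta\sigma_1 .$$

An entire function is *admissible* if it has at most polynomial growth in the closed strip between $\Gamma_0$ and $\Gamma_1$.

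**Lemma 4** (see [10, Chapter 4]). *There is a probability measure $\omega$ on $\Gamma_0\cup\Gamma_1$ such that $F(\sigma)=\int F\,d\omega$ for all admissible $F$. Moreover, $\omega(\Gamma_1)=\theta$, and $\int_{\Gamma_1}(1+|z|)^N\,d\omega\le C_N\theta$ for every $N\ge0$, with $C_N$ independent of $\theta$.*

This is the Poisson formula for a strip. In the coordinate $z=\sigma_k+i(\sigma_1-\sigma_0)t$, the density of $\omega$ on $\Gamma_k$ is

$$\frac{\sin\pi\theta}{2(\cosh\pi t-(-1)^k\cos\pi\theta)} .$$

The moment bound follows because this is at most $C\theta e^{-\pi|t|}$ for $|t|\ge1$.

**Lemma 5** ([11,12]). *For real $u\in H^{5/4}(\mathbb R)$ we have $\||u|\|_{H^{5/4}}\le C\|u\|_{H^{5/4}}$.*

Applying this to $u(\lambda\,\cdot)$ and letting $\lambda\to\infty$ gives the same inequality for the seminorm defined by $[u]^2=\int|\xi|^{5/2}|\hat u(\xi)|^2d\xi$.

We next reduce nonlinear maps to matrices. Let $A:L^s\to L^s$ be Lipschitz. Let $\mathcal V$ be spanned by the indicators of finitely many disjoint sets of finite positive measure, and let $P_{\mathcal V}$ be the averaging projection onto $\mathcal V$. Convolve $P_{\mathcal V}A|_{\mathcal V}$ with a smooth, compactly supported probability density on $\mathcal V$. The Jacobians of all maps obtained in this way are called the *local matrices* of $A$.

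**Lemma 6.** *(a) If $A$ is $p$-accretive, so is every local matrix $S$. If $I-rA$ is $L$-Lipschitz on $L^s$, then $\|I-rS\|_s\le L$. If $s=2$ and $A$ is a gradient, then $S$ is self-adjoint.*

*(b) If $\|I-rS\|_q\le L$ for every local matrix $S$, then*

$$\|(I-rA)x-(I-rA)y\|_q\le L\|x-y\|_q\qquad(x,y\in L^s,\ x-y\in L^q).\tag{3}$$

**Proof.** The projection $P_{\mathcal V}$ is self-adjoint and contractive in every Lebesgue norm, and $J_p\mathcal V\subset\mathcal V$. Thus the properties in (a) pass to $P_{\mathcal V}A|_{\mathcal V}$. They survive convolution, and differentiation gives (a).

For (b), take $x,y,w\in\mathcal S$ and a space $\mathcal V$ containing them. Apply the mean value inequality and let the smoothing density concentrate at $0$. This gives

$$\langle(I-rA)x-(I-rA)y,w\rangle\le L\|x-y\|_q\|w\|_{q'} .$$

For general $x,y$, approximate $y$ in $L^s$ and $x-y$ in $L^s\cap L^q$. Then take the supremum over $w$. $\square$

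When (3) holds, we say that $I-rA$ is *$L$-Lipschitz in $L^q$*, or *nonexpansive in $L^q$* if $L=1$. If also $r>0$ and $A0\in L^q$, then $A|_{L^s\cap L^q}$ has a unique Lipschitz extension to $L^q$, which we again denote by $A$.

The next lemma is the main tool. It replaces the power functions in Thorin's proof of the Riesz–Thorin theorem. On $\Gamma_0$, accretivity can only be tested on pairs $(\zeta,J_{p_0}\zeta)$, so we construct analytic functions whose values there are averages of such pairs.

**Lemma 7.** *There is $C_0=C_0(p_0,p_1)\ge1$ with the following property. For all $x,y\in\mathbb R$ there are admissible $F,G$ with $F(\sigma)=x$ and $G(\sigma)=y$ such that:*

*(a) for each $z\in\Gamma_0$, some finitely valued complex random variable $\zeta$ satisfies*

$$\mathbb E\zeta=F(z),\qquad \mathbb EJ_{p_0}\zeta=G(z),\qquad \mathbb E|\zeta|^{p_0}-\operatorname{Re}\big(F(z)G(z)\big)\le\frac{C_0}{\theta}Y_q(x,y);$$

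*(b) $\displaystyle\int_{\Gamma_1}Y_{p_1}(F,G)\,d\omega\le\frac{C_0}\theta Y_q(x,y)$.*

**Proof.** Constants in this proof depend only on $p_0$ and $p_1$. The case $x=y=0$ is trivial. For $M>0$, the substitution

$$(x,y,F,G,\zeta)\mapsto\pm(M^\sigma x,\ M^{1-\sigma}y,\ M^zF,\ M^{1-z}G,\ M^z\zeta)$$

preserves the identities and multiplies both sides of each inequality by $M$. We may therefore assume that $x,y\in[-1,1]$ and $\max\{x,y\}=1$. Put $h=|x-y|$.

On $[-1,1]$ we have $1-J_st\asymp1-t$, uniformly for $s$ in compact subsets of $(1,\infty)$. Also $Y_s(x,1)=\int_x^1(1-J_st)\,dt$ and $Y_s(1,y)=Y_{s'}(y,1)$. Hence, for $s$ between $p_0$ and $p_1$ inclusive,

$$Y_s(x,y)\asymp h^2,\qquad |y-J_sx|\le Ch.\tag{4}$$

It suffices to bound the left-hand sides in (a) and (b) by $Ch^2/\theta$.

*Case 1: $h\le\theta/2$.* Here $x,y\in[1/2,1]$. Put $a=xy$ and

$$\lambda=\frac{\log x-\sigma_0\log a}{\sigma-\sigma_0},\qquad F(z)=a^{\sigma_0}e^{\lambda(z-\sigma_0)},\qquad G(z)=\frac a{F(z)} .$$

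These functions take the required values at $\sigma$. On $\Gamma_0$ we have $G=J_{p_0}F$, so the constant variable $\zeta=F(z)$ gives (a) with left-hand side zero.

Next, $|\log a|+|\lambda|\le Ch/\theta\le C$. On $\Gamma_1$ we therefore have $|F|=e^u$ and $|G|=e^v$ with $|u|+|v|\le Ch/\theta$, and $FG>0$. The smooth nonnegative function $Y_{p_1}(e^u,e^v)$ vanishes at the origin, so $Y_{p_1}(F,G)\le Ch^2/\theta^2$. Since $\omega(\Gamma_1)=\theta$, (b) follows.

*Case 2: $h>\theta/2$ and $p_0\ne2$.* Take $F\equiv x$ and $G\equiv y$. Then (4) gives (b).

Write $J=J_{p_0}$. The vectors $(1,J1)$ and $(2,J2)$ are linearly independent. Hence, for a sufficiently large $L=L(p_0)$, the convex hull of the four points $(t,Jt)$ with $t\in\{\pm L,\pm2L\}$ contains $[-3,3]^2$. Put $\eta=|y-Jx|/2\in(0,1]$. There is then a variable $\zeta'$ with values in $\{\pm L,\pm2L\}$ such that

$$\mathbb E\zeta'=x,\qquad \mathbb EJ\zeta'=Jx+(y-Jx)/\eta .$$

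Let $\zeta$ be the mixture of the constant $x$, with weight $1-\eta$, and $\zeta'$, with weight $\eta$. Then $\mathbb E\zeta=x$ and $\mathbb EJ\zeta=y$. By (4),

$$\mathbb E|\zeta|^{p_0}-xy\le x(Jx-y)+(2L)^{p_0}\eta\le Ch\le2Ch^2/\theta .$$

*Case 3: $h>\theta/2$ and $p_0=2$.* Put $\lambda=2h/\theta>1$ and $d=2\sigma-1=\theta(2\sigma_1-1)\neq0$. Let $\ell$ be the affine function with real coefficients determined by

$$\ell(\sigma)=x\lambda^{-1-d},\qquad \ell(1-\sigma)=y\lambda^{-1+d}.$$

Set $F(z)=\lambda^{2z}\ell(z)$ and $G(z)=F(1-z)$. The values at $\sigma$ are again correct. On $\Gamma_0$ we have $G=\bar F=J_2F$, so (a) holds with $\zeta=F(z)$.

Since $|d|\log\lambda\le\theta\lambda=2h\le4$, we have $|\lambda^{\pm d}-1|\le Ch$. Thus

$$|\ell(\sigma)|\le C,\qquad |\ell(\sigma)-\ell(1-\sigma)|\le Ch/\lambda\le C\theta .$$

As $|d|\asymp\theta$, the slope of $\ell$ is bounded by a constant. With $N=\max\{p_1,p_1'\}$, it follows that on $\Gamma_1$

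$$Y_{p_1}(F,G)\le2\big(|F|^{p_1}+|G|^{p_1'}\big)\le C\lambda^2(1+|z|)^N .$$

By Lemma 4, the integral in (b) is at most $C\theta\lambda^2=4Ch^2/\theta$. $\square$

The last lemma is needed only for Theorem 4. It is a discrete relative of the square-root estimates of Lions and Villani [13]. For sequences on $\mathbb Z$, put $(\tau_hv)_i=v_{i+h}$ and $\Delta_h=\tau_h-I$. We read $0/0$ as $0$.

**Lemma 8.** *For real $v\in\ell_2(\mathbb Z)$,*

$$W(v):=\sum_i\frac{|v_{i+1}-v_i|^3}{|v_i|+|v_{i+1}|}\le CN(v)^2,\qquad\text{where}\quad N(v)^2:=\sum_{k\ge0}2^{-5k/2}\|\Delta_{2^k}^2v\|_2^2 .$$

**Proof.** First let $v\ge0$, and put $Z_i^2=\sum_k2^{-5k/2}|(\Delta^2_{2^k}v)_i|^2$. For $n=2^l$, telescoping gives

$$\Big|\frac{v_{i+n}-v_i}{n}-(v_{i+1}-v_i)\Big|=\Big|\sum_{k<l}2^{-k-1}(\Delta^2_{2^k}v)_i\Big|\le Cn^{1/4}Z_i .$$

If $g=v_i-v_{i+1}>0$, choose $n$ with $2v_i/g\le n<4v_i/g$. Since $v_{i+n}\ge0$, the left-hand side is at least $g/2$. Therefore $g^3/v_i\le4g^2/n\le CZ_i^2$. Sum over these $i$, and treat the increasing steps by reflecting the sequence. This proves the lemma for $v\ge0$.

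In general $W(v)\le4W(v^+)+4W(v^-)$, so it remains to show that $N(|v|)\le CN(v)$. For $|\xi|\le\pi$ we have $\sum_k2^{-5k/2}|e^{i2^k\xi}-1|^4\asymp|\xi|^{5/2}$. Hence

$$N(v)^2\asymp\int_{-\pi}^{\pi}|\xi|^{5/2}|\hat v(\xi)|^2d\xi .$$

For $u\in H^{5/4}(\mathbb R)$, the transform of $u|_{\mathbb Z}$ is $\sum_n\hat u(\xi+2\pi n)$. The function $|\xi|^{5/2}\sum_n|\xi+2\pi n|^{-5/2}$ is bounded on $[-\pi,\pi]$, so the Cauchy–Schwarz inequality gives $N(u|_{\mathbb Z})\le C[u]$. Now let $u$ be the interpolant of $v$ with Fourier support in $[-\pi,\pi]$. By Lemma 5,

$$N(|v|)\le C[\,|u|\,]\le C'[u]\le C''N(v).\qquad\square$$

## 3. Main Results

**Theorem 1** (Interpolation of step sizes). *For distinct $p_0,p_1\in(1,\infty)$ there is $c=c(p_0,p_1)\in(0,1]$ with the following property. Suppose that $A:L^{p_1}\to L^{p_1}$ is $p_0$-accretive and that $I-RA$ is nonexpansive on $L^{p_1}$ for some $R>0$. If*

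$$\frac1q=\frac{1-\theta}{p_0}+\frac\theta{p_1},\qquad 0<\theta\le1,$$

*then $I-rA$ is nonexpansive in $L^q$ for $0\le r\le R_q:=c\theta R$.*

**Proof.** The case $\theta=1$ follows by convexity, so let $\theta<1$. By Lemma 6, it suffices to treat a real $p_0$-accretive matrix $S$ with $\|I-RS\|_{p_1}\le1$, on finitely many atoms of masses $\mu_i>0$. Testing on coordinate vectors gives $0\le S_{ii}\le2/R$.

Fix real vectors $x,y$ and put $Y=\sum_i\mu_iY_q(x_i,y_i)$. Apply Lemma 7 to each pair $(x_i,y_i)$ to obtain vector functions $F,G$. The function $\Phi(z)=\langle SF(z),G(z)\rangle$ is admissible, and $\Phi(\sigma)=\langle Sx,y\rangle$.

For $z\in\Gamma_0$, choose the variables $\zeta_i$ of Lemma 7(a) independently. The expectations of the off-diagonal terms then factor, so

$$0\le\mathbb E\operatorname{Re}\langle S\zeta,J_{p_0}\zeta\rangle=\operatorname{Re}\Phi(z)+\sum_i\mu_iS_{ii}\Big(\mathbb E|\zeta_i|^{p_0}-\operatorname{Re}\big(F_i(z)G_i(z)\big)\Big).$$

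Consequently,

$$\operatorname{Re}\Phi(z)\ge-\frac{2C_0}{\theta R}Y\qquad(z\in\Gamma_0).\tag{5}$$

On $\Gamma_1$ we use $\operatorname{Re}\langle(I-RS)F,G\rangle\le\|F\|_{p_1}^{p_1}/p_1+\|G\|_{p_1'}^{p_1'}/p_1'$, which rearranges to

$$\operatorname{Re}\Phi(z)\ge-\frac1R\sum_i\mu_iY_{p_1}(F_i(z),G_i(z)).\tag{6}$$

Integrating (5) and (6) against $\omega$ and using Lemma 7(b), we obtain

$$\langle Sx,y\rangle\ge-\frac{3C_0}{\theta R}Y .$$

Let $c=1/(3C_0)$. For $0\le r\le c\theta R$ it follows that

$$\langle(I-rS)x,y\rangle\le\langle x,y\rangle+Y=\frac{\|x\|_q^q}{q}+\frac{\|y\|_{q'}^{q'}}{q'} .$$

Taking unit vectors $x,y$ gives $\|I-rS\|_q\le1$. $\square$

**Theorem 2** (Baillon–Haddad theorem in $L^q$). *Let $p\ne2$. Let $\varphi:L^2\to\mathbb R$ be convex and differentiable, and suppose that $A=\nabla\varphi$ is $K$-Lipschitz on $L^2$ and $p$-accretive. For $q$ strictly between $p$ and $p'$, put*

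$$\theta=1-\frac{|1/q-1/2|}{|1/p-1/2|},\qquad R_q=\frac{c(p,2)\,\theta}{K}.$$

*(a) The map $I-rA$ is nonexpansive in $L^q$ for $0\le r\le R_q$.*

*(b) For $x,y\in L^2$ with $x-y\in L^q$,*

$$\langle Ax-Ay,j(x-y)\rangle\ge\tfrac{q-1}{2}R_q\|Ax-Ay\|_q^2\qquad(q\le2),$$

$$\langle Ax-Ay,J_q(x-y)\rangle\ge\tfrac1q\big(\tfrac{R_q}2\big)^{q-1}\|Ax-Ay\|_q^q\qquad(q\ge2).$$

*(c) If $\varphi$ is $m$-strongly convex on $L^2$, then $I-rA$ is $(1-\theta rm/2)$-Lipschitz in $L^q$ for $0\le r\le R_q/2$.*

*(d) The order of $R_q$ is sharp. For each $p\neq2$, some quadratic $\varphi$ on $\mathbb R^2$ satisfies the hypotheses and has the following property: for all $q$ between $p$ and $p'$, endpoints included, nonexpansiveness of $I-rA$ in $\ell_q$ forces $r\le C(p)\theta/K$.*

**Proof.** (a) By [3], $I-A/K$ is nonexpansive on $L^2$. Every local matrix $S$ is self-adjoint, so $\|I-rS\|_q=\|I-rS\|_{q'}$. We may thus assume that $q$ lies between $p$ and $2$, in which case $1/q=(1-\theta)/p+\theta/2$. Apply Theorem 1 to $S$ with $p_0=p$, $p_1=2$ and $R=1/K$, and then use Lemma 6(b).

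(b) Put $u=x-y$ and $v=-R_q(Ax-Ay)$. By (a), $\|u+v\|_q\le\|u\|_q$. Combine this with the standard inequalities (see [14])

$$\|u+v\|_q^2\ge\|u\|_q^2+2\langle v,ju\rangle+(q-1)\|v\|_q^2\qquad(q\le2),$$

$$\|u+v\|_q^q\ge\|u\|_q^q+q\langle v,J_qu\rangle+2^{1-q}\|v\|_q^q\qquad(q\ge2).$$

(c) Again let $q$ lie between $p$ and $2$, and let $\tilde q$ be the exponent in that range with parameter $\theta/2$. Each local matrix satisfies $\|I-rS\|_{\tilde q}\le1$ and $\|I-rS\|_2\le1-rm$. The Riesz–Thorin theorem gives

$$\|I-rS\|_q\le(1-rm)^{\theta/(2-\theta)}\le1-\theta rm/2,$$

and Lemma 6(b) applies.

(d) Let $a=(1,-2)$. At $x=(t,1)$ with $t>0$, the form $\langle a,x\rangle\langle a,J_px\rangle$ equals $(t-2)(t^{p-1}-2)$, which is negative for some $t$. Let $-\kappa<0$ be the minimum of this form on the unit sphere of the $\ell_p$ norm, attained at $x$. The form is positive on the axes, so neither coordinate of $x$ vanishes.

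The matrix $S=aa^{\mathsf T}+\kappa I$ is positive definite and $p$-accretive, with $\langle Sx,J_px\rangle=0$ and $Sx\ne0$. Take $A=S$ and $K=\|S\|_2$. By symmetry, it suffices to consider $q$ between $p$ and $2$.

The convex function $g(r)=\|x-rSx\|_q^q$ satisfies $g'(0)=-q\langle Sx,J_qx\rangle\ge-C\theta$. Also $g''\ge c_1>0$ on some interval $[0,r_0]$, where $c_1$ and $r_0$ depend only on $p$. If $I-rS$ is nonexpansive, then $g\le g(0)$ on $[0,r]$, so $\min\{r,r_0\}\le2C\theta/c_1$. Testing on an eigenvector also gives $r\le2/K$. These two bounds prove (d). $\square$

For fixed $p$ and $q$, part (c) gives a contraction gap in $L^q$ that is linear in $m/K$.

Once the forward step is known to be nonexpansive, convergence of (1) follows by established arguments. The next proof combines the method of [2,9] with Suzuki's reduction of viscosity iterations to Halpern iterations [15].

**Theorem 3.** *Let $A$, $q$ and $R_q$ be as in Theorem 1 or Theorem 2, and assume that $A0\in L^q$. On $E=L^q$, let $B$ be m-accretive, let $f$ be a contraction, and suppose that $\Omega\ne\emptyset$. If (2) holds and*

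$$0<\liminf_n r_n\le\limsup_n r_n<R_q,\tag{7}$$

*then the sequence (1) converges in $L^q$ to the unique point $z=Qf(z)$, where $Q$ is the sunny nonexpansive retraction onto $\Omega$.*

**Proof.** After discarding finitely many terms, we have $\epsilon\le r_n\le R_q-\epsilon$ and $\delta_n\le1-\epsilon$ for some $\epsilon>0$. The maps $U=I-R_qA$, $T_\epsilon$, $T_{r_n}$ and $H_n=\delta_nI+(1-\delta_n)T_{r_n}$ are nonexpansive. Lemmas 1 and 2 provide $Q$, and the contraction $Qf$ has a unique fixed point $z$.

Put $u=f(z)$, $v_1=x_1$ and $v_{n+1}=\beta_nu+(1-\beta_n)H_nv_n$. By induction, $\|v_n-z\|\le\max\{\|v_1-z\|,\|u-z\|\}$. Define

$$s_n=\|v_n-z\|^2,\qquad \tau_n=2\langle u-z,j(v_{n+1}-z)\rangle,\qquad \eta_n=s_n-\|H_nv_n-z\|^2 .$$

The subgradient inequality gives $s_{n+1}\le(1-\beta_n)(s_n-\eta_n)+\beta_n\tau_n$. Thus both recursions in Lemma 3(b) hold, with $\gamma_n=\beta_n$ and $d_n=\beta_n\tau_n\to0$.

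Consider a subsequence along which $\eta_n\to0$; the limits in this paragraph are taken along it. Put

$$a_n=v_n-z,\qquad b_n=a_n-r_n(Av_n-Az),\qquad c_n=T_{r_n}v_n-z .$$

Since $\delta_n\le1-\epsilon$, we have $\|a_n\|-\|c_n\|\to0$. Nonexpansiveness of the forward step and accretivity of $B$ give

$$\|a_n\|\ge\|b_n\|\ge\|(b_n+c_n)/2\|\ge\|c_n\| .$$

Moreover, $b_n=(1-r_n/R_q)a_n+(r_n/R_q)(Uv_n-Uz)$ and $\|Uv_n-Uz\|\le\|a_n\|$. Uniform convexity yields $a_n-b_n\to0$ and $b_n-c_n\to0$. Hence $v_n-T_{r_n}v_n\to0$. It follows that $v_{n+1}-v_n\to0$ and, by Lemma 2, that $v_n-T_\epsilon v_n\to0$. Lemma 1, applied to the points $v_{n+1}$, gives $\limsup\tau_n\le0$.

Lemma 3(b) now shows that $v_n\to z$. Finally,

$$\|x_{n+1}-v_{n+1}\|\le(1-(1-\rho)\beta_n)\|x_n-v_n\|+\rho\beta_n\|v_n-z\|+\alpha_n\|x_n-x_{n-1}\|,$$

so $x_n\to z$ by Lemma 3(a). $\square$

**Corollary 1** (Convex minimization). *Let $\varphi$ and $q$ be as in Theorem 2, with $L^q\subset L^2$ and $\nabla\varphi(0)\in L^q$. Let $\psi$ be proper, convex and lower semicontinuous on $L^2$, and suppose that each $\operatorname{prox}_{r\psi}$ restricts to a nonexpansive self-map of $L^q$. Assume that $\varphi+\psi$ has a minimizer in $L^q$. Then, under (2) and (7), the scheme (1) on $L^q$ with $A=\nabla\varphi$ and $B=\partial\psi\cap(L^q\times L^q)$ converges in the $L^q$ norm to a minimizer of $\varphi+\psi$.*

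**Proof.** The resolvents of $B$ are the restricted proximal maps, so $B$ is m-accretive. Since $\nabla\varphi$ maps $L^q$ into itself, $\Omega$ is the set of minimizers lying in $L^q$. Apply Theorem 3. $\square$

The inclusion $L^q\subset L^2$ holds for finite measures when $q>2$, and for counting measure when $q<2$. The condition on $\psi$ holds, for example, for an $L^1$ penalty.

We now turn to the endpoint. Call a bounded linear operator $A$ *unstable* if the following holds for $B=0$, $f=0$ and $\alpha_n=0$: whenever the remaining parameters satisfy (2) and $\liminf r_n>0$, some starting point makes the sequence (1) unbounded. Note that $0\in\Omega$ in this setting.

**Theorem 4.** *(a) For each $2<P<\infty$, there is a convolution operator with a summable real kernel that is accretive and unstable on $\ell_p(\mathbb Z)$ for all $p\in[P',P]$.*

*(b) For each $p\ne2$, there are a discrete measure $\nu$ with $L^p(\nu)\subset L^2(\nu)$ and a continuous convex quadratic $\varphi$ on $L^2(\nu)$ whose gradient is bounded, accretive and unstable on $L^p(\nu)$.*

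**Proof.** *Step 1: the operator.* Let $0<\epsilon\le1/4$ and $\lambda=1-\epsilon$. For $k\ge0$, write $h=2^k$ and $t_k=\tanh(\epsilon h)$, and define

$$L_k=\frac1{h^2}\Big[\frac{1+t_k}2(I-\tau_h)+\frac{1-t_k}2(I-\tau_{-h})\Big].$$

Put

$$S=L_0-\sum_{k\ge1}b_kL_k,\qquad b_k=\epsilon\lambda^{k-1}.$$

The kernel of $S$ is summable, and $\sum_{k\ge1}b_k=1$.

*Step 2: accretivity.* Let $p\in[P',P]$. Constants in this step depend only on $P$. Put $Vt=|t|^{p/2}\operatorname{sgn}t$, $D(s,t)=Y_p(s,J_pt)$ and $\gamma=2/(pp')$. Then

$$|D(s,t)-\gamma(Vs-Vt)^2|\le C\frac{|Vs-Vt|^3}{|Vs|+|Vt|},\tag{8}$$

$$D(s,t)+D(t,s)=(s-t)(J_ps-J_pt)\ge2\gamma(Vs-Vt)^2.\tag{9}$$

To check (8), normalize $|s|+|t|=1$. Near $s=t$, both terms on the left equal $\frac{p-1}2|t|^{p-2}(s-t)^2+O(|s-t|^3)$. Away from $s=t$, the right-hand side is bounded below. Inequality (9) is the scalar Stroock–Varopoulos inequality, obtained by applying Cauchy–Schwarz to $\int_t^s|u|^{p/2-1}du$.

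Fix $x\in\ell_p$ and put $v=Vx\in\ell_2$. With $h=2^k$, define

$$\mathcal E_k=\frac{\|\Delta_hv\|_2^2}{h^2},\qquad e_k=\frac{\|\Delta_h^2v\|_2^2}{4h^2},\qquad W_k=\frac1{h^2}\sum_i\frac{|v_{i+h}-v_i|^3}{|v_i|+|v_{i+h}|}.$$

The parallelogram law gives $\mathcal E_k-\mathcal E_{k+1}=e_k$. Since $\sum_{k>l}b_k=\lambda^l$, it follows that

$$\mathcal E_0-\sum_{k\ge1}b_k\mathcal E_k=\sum_{l\ge0}\lambda^le_l.\tag{10}$$

Applying Lemma 8 to each residue class modulo $h$ gives $W_k\le C\sum_{l\ge k}2^{-(l-k)/2}e_l$. Because $\lambda\sqrt2\ge3\sqrt2/4>1$, summing a geometric series yields

$$\sum_{k\ge0}\lambda^kW_k\le C\sum_{l\ge0}\lambda^le_l,\tag{11}$$

with $C$ independent of $\epsilon$.

Translation invariance of the norm gives

$$\langle x-\tau_hx,J_px\rangle=\sum_iD(x_{i+h},x_i),\qquad \langle x-\tau_{-h}x,J_px\rangle=\sum_iD(x_i,x_{i+h}).$$

By (8), $\langle L_kx,J_px\rangle\le\gamma\mathcal E_k+CW_k$. For $k=0$, write

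$$L_0=\tfrac{1-t_0}{2}(2I-\tau_1-\tau_{-1})+t_0(I-\tau_1).$$

Use (9) for the first part and (8) for the second. Since $t_0\le\epsilon$, this gives $\langle L_0x,J_px\rangle\ge\gamma\mathcal E_0-C\epsilon W_0$. Combining these estimates with (10), (11) and $b_k\le2\epsilon\lambda^k$, we obtain

$$\langle Sx,J_px\rangle\ge(\gamma-C\epsilon)\sum_{l\ge0}\lambda^le_l .$$

Fix $\epsilon$ so small that $\gamma\ge C\epsilon$ for all $p\in[P',P]$. Then $S$ is accretive for all these $p$.

*Step 3: instability.* The symbol of $L_k$ is $h^{-2}(1-\cos h\xi-it_k\sin h\xi)$. Let $\hat S$ be the symbol of $S$. By dominated convergence, as $\xi\to0$,

$$\frac{\operatorname{Re}\hat S(\xi)}{\xi^2}\to\frac12\Big(1-\sum_{k\ge1}b_k\Big)=0,\qquad -\frac{\operatorname{Im}\hat S(\xi)}{\xi}\to\tanh\epsilon-\sum_{k\ge1}b_k\frac{\tanh(2^k\epsilon)}{2^k}>0.$$

The last inequality follows from the strict concavity of $\tanh$ on $(0,\infty)$.

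For the parameters in the definition of instability, (1) reads

$$x_{n+1}=(1-\beta_n)(I-s_nS)x_n,\qquad s_n=(1-\delta_n)r_n,$$

and $s:=\inf_ns_n>0$. By the two limits above, we can choose $\xi$ with $\eta:=s|\hat S(\xi)|^2-2\operatorname{Re}\hat S(\xi)>0$. Then $|1-s_n\hat S(\xi)|^2\ge1+s\eta$ for every $n$.

Since the kernel is summable, the restrictions of $(e^{il\xi})_l$ to $-N\le l\le0$ are approximate eigenvectors of $S$ for the value $\hat S(\xi)$ as $N\to\infty$. Therefore

$$\Big\|\prod_{k=1}^n(1-\beta_k)(I-s_kS)\Big\|_p\ge(1+s\eta)^{n/2}\prod_{k=1}^n(1-\beta_k)\longrightarrow\infty,$$

because $\beta_k\to0$. The real and complex operator norms agree, so the uniform boundedness principle gives a real starting point with an unbounded orbit. This proves (a).

*Step 4: turning $S$ into a gradient.* Given $p\ne2$, take $P=\max\{p,p'\}$. Let $S_-$ be the compression of $S$ to $\mathbb Z_-=\{i\le0\}$. It is accretive. The vectors used in Step 3 are also approximate eigenvectors of $S_-$, so it is unstable.

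Since $(1\pm t_k)/2=e^{\pm\epsilon h}/(2\cosh\epsilon h)$, we can write $S=\sum_ne^{\epsilon n}a_n\tau_n$ with $(a_n)$ real, even and summable. Let $\tilde S$ be the compression of $\sum_na_n\tau_n$ to $\mathbb Z_-$. It is bounded and self-adjoint on $\ell_2(\mathbb Z_-)$. Put

$$\kappa=\frac{\epsilon}{1/2-1/p},\qquad \nu(\{i\})=e^{\kappa i},\qquad (U_sx)_i=e^{\kappa i/s}x_i\qquad(i\le0).$$

Each $U_s$ is an isometry of $L^s(\nu)$ onto $\ell_s(\mathbb Z_-)$. If $p>2$, then $\nu$ is finite. If $p<2$, every atom has mass at least $1$. In both cases $L^p(\nu)$ embeds continuously in $L^2(\nu)$.

The operator $A=U_2^{-1}\tilde SU_2$ is bounded and self-adjoint on $L^2(\nu)$. The $(i,i+n)$ entry of $U_pAU_p^{-1}$ is $e^{\epsilon n}a_n$, so $U_pAU_p^{-1}=S_-$. Hence $A$ is bounded, accretive and unstable on $L^p(\nu)$.

Finally, each finite principal submatrix $M$ of $A$ is self-adjoint and $p$-accretive. Thus $e^{-tM}$ is contractive in $L^p(\nu)$ and $L^{p'}(\nu)$ for $t\ge0$, and by interpolation also in $L^2(\nu)$. It follows that $A$ is positive semidefinite, and $\varphi(x)=\frac12\langle Ax,x\rangle$ has the required properties. $\square$

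Part (a) shows that nonexpansiveness of $I-RA$ in Theorem 1 cannot be replaced by Lipschitz continuity. It also shows that the gradient hypothesis in Theorem 2 cannot be dropped. For $p=3$, the space in part (b) is isometric to $\ell_3$.

## 4. Applications and Examples

**Example 1** (The endpoint in two dimensions). Let

$$A=\begin{pmatrix}5&-12\\-12&32\end{pmatrix}.$$

This matrix is positive definite. For $x=(s,t)$ with $s,t\ge0$,

$$\langle Ax,J_3x\rangle=(s-2t)^2(5s+8t)\ge0 .$$

The form is even, and all its terms are nonnegative when $st<0$. Thus $A$ is $3$-accretive. At $x=(2,1)$ the form vanishes although $Ax=(-2,8)$, so $A$ is not inverse strongly accretive of any order in the $\ell_3$ norm. Moreover,

$$\|x-rAx\|_3^3=9+216r^2-504r^3>9=\|x\|_3^3\qquad(0<r\le1/8).$$

By convexity, no positive step is nonexpansive in this norm. By Theorem 2, sufficiently small steps are nonexpansive in $\ell_q$ for each $3/2<q<3$.

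**Example 2** (Smoothing with a curvature penalty). Let $\chi:\mathbb R\to\mathbb R$ be convex with a $1$-Lipschitz derivative and $\chi(0)=\chi'(0)=0$, such as the Huber function. For $\epsilon>0$, define on $\ell_2(\mathbb Z)$

$$\varphi(x)=\frac12\sum_i(x_{i+1}-x_i)^2+\epsilon\sum_i\chi(x_{i+2}-2x_{i+1}+x_i).$$

Its gradient is $(4+16\epsilon)$-Lipschitz. For finitely supported $x,y$, put $u=x-y$ and $g_i=(\Delta_1u)_i(\Delta_1J_pu)_i\ge0$. For some $t_i\in[0,1]$,

$$\langle\nabla\varphi(x)-\nabla\varphi(y),J_pu\rangle=\sum_ig_i+\epsilon\sum_it_i\big[2g_i+2g_{i+1}-(\Delta_2u)_i(\Delta_2J_pu)_i\big].$$

Checking equal and opposite signs separately gives $(s-t)(J_ps-J_pt)\le2(Vs-Vt)^2$. Together with (9), this yields $(\Delta_2u)_i(\Delta_2J_pu)_i\le pp'(g_i+g_{i+1})$. Hence $\nabla\varphi$ is $p$-accretive whenever $2\epsilon(pp'-2)\le1$.

For $\epsilon\le3/20$ we may take $p=4$. Theorems 2 and 3 then apply to $\nabla\varphi$ in $\ell_q$ for all $4/3<q<4$, and in particular in $\ell_3$.

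For $\chi(t)=t^2/2$, the rows of the Hessian are

$$(\epsilon,\ -1-4\epsilon,\ 2+6\epsilon,\ -1-4\epsilon,\ \epsilon).$$

They are not diagonally dominant, and the symbol vanishes at $0$. The gradient is therefore accretive in neither $\ell_1$ nor $\ell_\infty$, and it is not strongly accretive in any $\ell_q$. Neither of the criteria from [5] recalled in the Introduction covers it.

## 5. Conclusions

For a convex function with Lipschitz gradient on $L^2$, accretivity of the gradient in $L^p$ makes small gradient steps nonexpansive in every $L^q$ with $q$ strictly between $p$ and $p'$. The step that can be guaranteed decreases linearly as $q$ approaches an endpoint. At the endpoint itself, every constant step can lead to divergence. Under the hypotheses of Corollary 1, this extends the convex minimization result of [2] from Hilbert spaces to $L^q$.

We have determined the order of the step in $\theta$, but not the best constant $c(p_0,p_1)$. The exponents $1$ and $\infty$ are not treated in Theorem 1.
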